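# The loss from discrete trading in growth optimal investment with small proportional costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much growth an investor who pays proportional transaction costs gives up by trading only every $\delta$ units of time. The market consists of cash and any number of correlated geometric Brownian stocks. We assume that the frictionless log-optimum portfolio is long in every asset and that the costs are fixed and sufficiently small. We prove that the optimal growth rate is $g(\delta)=g(0)-g_1\delta+o(\delta)$, and we express $g_1$ through the continuous time optimal policy. As the costs tend to zero in fixed proportions, $g_1$ tends to exactly one half of its value in the market without costs. The main step is to show that the corners of the no-trade set contribute nothing to the loss. For two assets we also compute the loss of control-limit policies. Keeping the continuous time no-trade interval loses order $\delta$, not $\sqrt\delta$, and about $2.36$ times the minimum.

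## 1 Introduction

How much growth is lost when an investor who pays proportional costs may trade only at fixed dates? We consider cash and $d$ stocks with correlated geometric Brownian prices. Let $g(\delta)$ be the best growth rate when trades occur at multiples of $\delta$, and let $g(0)$ be the best rate under continuous trading.

The continuous time problem was solved for one stock by Taksar, Klass and Assaf [25] and studied for several stocks by Akian, Sulem and Taksar [1]. Small cost expansions for several stocks appear in [20]. The optimal policy trades by local time on the boundary of a no-trade set, so it has to be discretized before it can be used.

Iyengar [14] formulated the discrete time problem and constructed $\epsilon$-optimal control-limit policies. From computations in a two-asset binomial approximation, he reported that $g(\delta)$ decreases linearly in $\delta$, that the no-trade interval shrinks like $\sqrt\delta$, and that a policy which keeps the continuous time interval loses order $\sqrt\delta$. He left open the corresponding analytical expansions. To our knowledge the expansion of $g(\delta)$ at fixed costs has not been established, even for one stock.

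Several neighboring questions have been answered. Ekren, Liu and Muhle-Karbe [8] optimize the trading frequency of an investor who always returns to the frictionless target. Gang and Choi [11] give small cost expansions for one stock with Poisson trading dates. Jelito and Stettner [15] solve the Bellman equation for random dates and prove convergence when the dates are moved to a fine grid.

In optimal stopping, Chernoff [5] found that sampling moves the boundary by $\beta\sqrt\delta$ in units of volatility, where
$$\beta=-\zeta(1/2)/\sqrt{2\pi}\approx0.5826 .$$
Dupuis and Wang [7] computed the loss of value for a one-dimensional stopping problem. The same boundary layer governs discretely observed exit times [13, 19, 23], and our Lemma 4 is a version of this classical calculation.

With several stocks, one must also deal with the corners of the no-trade set, where two or more stocks are about to be traded. The free boundary theory for singular control in [26] applies away from corners. Chen and Qian [4] prove $C^{2,\alpha}$ regularity of the value function, and Lipschitz regularity of the faces, for a class of semilinear problems. Jeon, Kim and Oh [16] describe the corners for two stocks and power utility. Neither paper covers the equation of the growth problem with $d$ stocks, so we derive the regularity that we use. Regularity of the value function would not be enough in any case, because the loss depends on how much trading takes place at the corners.

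We assume throughout that the frictionless log-optimum portfolio is long in every asset, and that the costs are positive, in fixed proportions, and below a threshold that depends on the market. Our contributions are the following.

(a) For any number of stocks, $g(\delta)=g(0)-g_1\delta+o(\delta)$. The loss equals the first order cost of postponing every continuous time trade by a quarter of a period (Theorem 2).

(b) As the costs vanish, $g_1$ converges to one half of the corresponding coefficient in the frictionless market (Theorem 3). The limit is explicit and does not depend on the relative costs of the stocks, although the no-trade set has no known closed form in general.

(c) The continuous time trades, weighted by the cost of postponing them, put no mass on the corners (Theorem 1). This resembles the boundary property of Reiman and Williams [21] for reflected Brownian motion in an orthant. Here the domain is unknown and no condition is imposed on its angles.

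(d) For two assets we find the first order loss of every control-limit policy whose limits are moved inward by a multiple of $\sqrt\delta$ (Theorem 4). The best multiple is Chernoff's. The uncorrected policy loses $(1+4\beta^2)g_1\delta+o(\delta)$, so the square-root decay reported in [14] does not occur in the exactly sampled market.

Section 2 sets up the model. Section 3 treats any number of assets, Section 4 treats two assets, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Problem formulation

Asset $0$ is cash, with price $P_0\equiv1$. The stock prices satisfy
$$dP_i=P_i(\mu_i\,dt+dR_i),\qquad P_i(0)=1,\qquad i=1,\dots,d,$$
where $R$ is a Brownian motion with positive definite covariance $\Sigma$. We use the augmented filtration of $R$ and set $R_0=0$. Products such as $yP$ are componentwise.

A vector $y\in\mathbf R^{d+1}_+\setminus\{0\}$ lists the dollars held in each asset. Its wealth is $|y|=\sum_j y_j$, and its portfolio $b=y/|y|$ lies in the simplex $\mathcal S$. With lognormal returns, an investor who trades at fixed dates cannot borrow or sell short without risking ruin. We impose the same restriction in continuous time.

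There are $2d$ elementary trades $\xi_k$. Buying a dollar of stock $i$ is $e_i-(1+\lambda_i)e_0$, and selling one is $-e_i+(1-\lambda_i)e_0$. We write $i(k)$ for the stock involved in trade $k$, and $\partial_k=\xi_k\cdot\nabla$. A *policy* consists of adapted, right-continuous, nondecreasing processes $L_k$, with $L_k(0-)=0$, such that
$$dY_j=Y_j\,\frac{dP_j}{P_j}+\sum_k\xi_{kj}\,dL_k,\qquad Y_{0-}=y, \tag{1}$$
stays in $\mathbf R_+^{d+1}\setminus\{0\}$. A jump is executed along a straight segment, and $\int f(Y)\,dL_k$ integrates $f$ along that segment. The *turnover* is $\Lambda_k=\int dL_k/|Y|$, and $\Lambda=\sum_k\Lambda_k$.

Let $r(b)=\mu\cdot b-\frac12b^T\Sigma b$, where only the stock components of $b$ enter. Then
$$\log|Y_t|=\log|y|+\int_0^tb\cdot dR+\int_0^tr(b)\,ds-\sum_k\lambda_{i(k)}\Lambda_k(t). \tag{2}$$

The growth rate of a policy is $\liminf_T T^{-1}\mathbf E\log|Y_T|$. A *$\delta$-policy* trades only at multiples of $\delta$. Let $g(\delta)$ be the supremum of the growth rate over $\delta$-policies, and let $g=g(0)$ be the supremum over all policies. Since a Markov policy attains $g(\delta)$, the number $\delta g(\delta)$ is the optimal rate per period of [14] for the price relatives $P(\delta)$.

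We make two assumptions.

**(A1)** The portfolio $b^*$ with stock weights $\Sigma^{-1}\mu$ has positive weight in every stock and in cash.

**(A2)** The costs are $\lambda_i=\lambda\bar\lambda_i$ with fixed $\bar\lambda_i>0$ and $0<\lambda\le\lambda_0$, where $\lambda_0=\lambda_0(\mu,\Sigma,\bar\lambda)>0$ is sufficiently small.

The costs stay fixed as $\delta\to0$.

## 3 Results for markets with several assets

Assumptions (A1) and (A2) are in force in every statement. We first describe the continuous time problem. The generator of the holdings between trades is
$$\mathcal L=\sum_{i\ge1}\mu_iy_i\frac{\partial}{\partial y_i}+\frac12\sum_{i,j\ge1}\Sigma_{ij}y_iy_j\frac{\partial^2}{\partial y_i\partial y_j}.$$
For a function $U$ with partial derivatives $U_i$ and $U_{ij}$, put $H=-D^2U$ and, with $i=i(k)$,
$$u_k=-\partial_kU,\qquad h=g-\mathcal LU,\qquad a_k=\xi_{ki}\Big(\mu_iU_i+\sum_{j\ge1}\Sigma_{ij}y_jU_{ij}\Big). \tag{3}$$
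The *no-trade set* is the cone $\mathcal N=\{u_k>0\text{ for all }k\}$. We identify cones with their traces on $\mathcal S$.

**Lemma 1** *There is a concave $C^{1,1}$ function $U$, with $U(cy)=U(y)+\log c$, such that $u_k\ge0$ and $h\geq0$, and $h=0$ on $\mathcal N$. The portfolios in $\mathcal N$ lie within $O(\lambda^{1/3})$ of $b^*$, and*
$$0\preceq H-\nabla U\nabla U^T\preceq C\lambda^{2/3}|y|^{-2}I\quad\text{a.e.} \tag{4}$$
*For every policy, $U(Y_t)-gt$ is a supermartingale. From every interior $y$ there is a policy, called an optimal path, for which it is a martingale with mean $U(y)$. An optimal path lies in $\mathcal N$ at almost all times and makes trade $k$ only where $u_k=0$.*

Commuting $\partial_k$ with $\mathcal L$ gives
$$\mathcal Lu_k=a_k+\partial_kh. \tag{5}$$
The function $u_k$ is the loss from making one unit of trade $k$, and $a_k$ is its drift in $\mathcal N$. So $a_k$ measures the loss per unit time from postponing a trade that has become due.

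**Lemma 2** *The matrix $H$ extends continuously from $\mathcal N$ to $\overline{\mathcal N}$. At points of $\overline{\mathcal N}$ where $u_k=0$ we have $H\xi_k=0$ and $a_k\ge0$. The optimal path from $y$ is unique. It makes an initial trade to a point $\pi(y)\in\overline{\mathcal N}$, makes none if $y\in\overline{\mathcal N}$, and is continuous afterwards. Its portfolio is a Feller process on $\overline{\mathcal N}$ with a unique invariant law $\rho$.*

Define the *trading measures* $\nu_k$ on $\mathcal S$ by
$$\int f\,d\nu_k=\mathbf E_\rho\int_0^1f(b_t)\,d\Lambda_k(t).$$
The *faces* of the no-trade set are
$$\Gamma_k=\{y\in\partial\mathcal N:\ u_k=0,\ a_k>0,\ u_l>0\text{ for all }l\ne k\}.$$

**Theorem 1** *The measure $a_k\,d\nu_k$ is carried by $\Gamma_k$. In particular, it gives no mass to the corners.*

The proof follows the Hessian of $U$ along the optimal path. It uses no geometric information about the corners. On the faces, the theory of the obstacle problem applies.

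**Lemma 3** *Each $\Gamma_k$ is relatively open in $\partial\mathcal N$ and is a $C^\infty$ hypersurface transversal to $\xi_k$. The function $U$ is $C^\infty$ up to $\Gamma_k$ from either side, and $h$ vanishes on $\Gamma_k$.*

Near a face, the discrete problem reduces to the control of a Gaussian random walk. Let $W$ be a standard Brownian motion, and let $x_+$ and $x_-$ denote positive and negative parts. For a function $\Phi$ on $\mathbf R$ put
$$\Phi^+(x)=\mathbf E\int_0^1(x+W_t)_-\,dt+\mathbf E\,\Phi(x+W_1).$$

**Lemma 4** *Let $\theta\ge0$ and $\kappa=\frac14+(\theta-\beta)^2$. There is a Lipschitz function $\Phi$, decaying exponentially at $+\infty$, such that*
$$x_+^2+\Phi'(x)=\kappa\quad(x<\theta),\qquad \Phi^+(x)=\Phi(x)\quad(x\ge\theta).$$
*If $\theta=\beta$, then $\Phi$ is $C^1$, and $x_+^2+\Phi'\ge\frac14$ and $\Phi^+\ge\Phi$ everywhere.*

These results combine to give the main theorem.

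**Theorem 2** *Under (A1) and (A2), for any number of stocks,*
$$g(\delta)=g(0)-g_1\delta+o(\delta)\quad\text{as }\delta\to0,\qquad g_1=\frac14\sum_k\int a_k\,d\nu_k. \tag{6}$$

Postponing each continuous time trade to the next date delays it by $\delta/2$ on average. Theorem 2 says that the best policy reduces the effective delay to $\delta/4$. For every $\epsilon>0$, the proof constructs a policy whose growth rate is at least $g(\delta)-\epsilon\delta$ for small $\delta$. On a large compact part of the faces, this policy moves the boundary inward by $\beta\sqrt\delta$ in units of volatility. Elsewhere it postpones the continuous time trades.

For comparison, suppose there are no costs. The optimal rate is then $\max_b\,[r(b)+\frac\delta2\mathcal Lr(b)]+O(\delta^2)$, which equals $r(b^*)-g_1^0\delta+O(\delta^2)$ with
$$g_1^0=\tfrac14\operatorname{tr}(\Sigma G^*),\qquad G^*_{ij}=b_i^*b_j^*\,(e_i-b^*)^T\Sigma\,(e_j-b^*),\qquad 1\le i,j\le d.$$

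**Theorem 3** *Under (A1) and (A2), as $\lambda\to0$,*
$$g_1=\tfrac12\,g_1^0+O(\lambda^{1/3}). \tag{7}$$
*In particular, $g_1>0$ for small $\lambda$.*

The slope of $g(\delta)$ at zero is therefore discontinuous at $\lambda=0$.

## 4 Two asset markets

Let $d=1$ and $\Sigma=\sigma^2$, and describe the portfolio by $z=\log(y_1/y_0)$. The no-trade set is an interval $(z_-,z_+)$. For $\theta\ge0$, let $g^\theta(\delta)$ be the growth rate of the control-limit policy that at each date moves $z$ to the nearest point of
$$[\,z_-+\theta\sigma\sqrt\delta,\ z_+-\theta\sigma\sqrt\delta\,].$$

**Theorem 4** *Under (A1) and (A2), for each fixed $\theta\ge0$,*
$$g^\theta(\delta)=g(0)-\big(1+4(\theta-\beta)^2\big)\,g_1\delta+o(\delta),$$
*and $g_1=\frac18\sigma^4(b_0^*b_1^*)^2+O(\lambda^{1/3})$.*

The choice $\theta=\beta$ is optimal up to $o(\delta)$, and it requires only the continuous time interval. The choice $\theta=0$ is the uncorrected policy examined in [14]. Its loss exceeds the minimum by the factor $1+4\beta^2\approx2.36$. The computations in [14] use binomial price relatives, so their fitted slopes should not be compared with $g_1$.

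## 5 Conclusion

Under (A1) and (A2), we found the exact first order loss from discrete trading for any number of assets. The loss is generated on the smooth faces of the no-trade set. As the costs vanish, its coefficient tends to half of the frictionless one.

The results have several limitations. The threshold $\lambda_0$ is not computed. The error $o(\delta)$ comes without a rate and is not claimed to be uniform in $\lambda$. We construct nearly optimal policies, but we do not expand the boundary of the exactly optimal discrete policy. Leveraged targets, fixed costs and non-Gaussian returns are not covered.

## References

[1] M. Akian, A. Sulem and M. I. Taksar. Dynamic optimization of long-term growth rate for a portfolio with transaction costs and logarithmic utility. *Math. Finance*, 11, 2001.

[2] L. A. Caffarelli. The obstacle problem revisited. *J. Fourier Anal. Appl.*, 4, 1998.

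[3] L. Campi and W. Schachermayer. A super-replication theorem in Kabanov's model of transaction costs. *Finance Stoch.*, 10, 2006.

[4] X. Chen and S. Qian. Regularity of concave singular control value functions. arXiv:2609.23028, 2026.

[5] H. Chernoff. Sequential tests for the mean of a normal distribution IV (discrete case). *Ann. Math. Statist.*, 36, 1965.

[6] J. Cvitanić and I. Karatzas. Hedging and portfolio optimization under transaction costs: a martingale approach. *Math. Finance*, 6, 1996.

[7] P. Dupuis and H. Wang. On the convergence from discrete to continuous time in an optimal stopping problem. *Ann. Appl. Probab.*, 15, 2005.

[8] I. Ekren, R. Liu and J. Muhle-Karbe. Optimal rebalancing frequencies for multidimensional portfolios. *Math. Financ. Econ.*, 12, 2018.

[9] W. H. Fleming and H. M. Soner. *Controlled Markov Processes and Viscosity Solutions*. Springer, 2nd edition, 2006.

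[10] M. Focardi, M. S. Gelli and E. Spadaro. Monotonicity formulas for obstacle problems with Lipschitz coefficients. *Calc. Var. Partial Differential Equations*, 54, 2015.

[11] T. U. Gang and J. H. Choi. Optimal investment in illiquid market with search frictions and transaction costs. arXiv:2101.09936, 2021.

[12] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2nd edition, 1983.

[13] E. Gobet and S. Menozzi. Stopped diffusion processes: boundary corrections and overshoot. *Stochastic Process. Appl.*, 120, 2010.

[14] G. Iyengar. Discrete time growth optimal investment with costs. Manuscript, Columbia University, 2002.

[15] D. Jelito and Ł. Stettner. Long-run risk-sensitive portfolio optimisation with proportional transaction costs and log Lévy asset prices. arXiv:2608.18676, 2026.

[16] J. Jeon, T. Kim and J. Oh. Long horizon portfolio choice with two illiquid stocks under CRRA utility. arXiv:2612.21561, 2026.

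[17] D. Kinderlehrer and L. Nirenberg. Regularity in free boundary problems. *Ann. Scuola Norm. Sup. Pisa*, 4, 1977.

[18] T. L. Lai. Asymptotic moments of random walks with applications to ladder variables and renewal theory. *Ann. Probab.*, 4, 1976.

[19] R. Mannella. A universal quarter-step delay in discretely sampled first passage. arXiv:2611.39605, 2026.

[20] D. Possamaï, H. M. Soner and N. Touzi. Homogenization and asymptotics for small transaction costs: the multidimensional case. *Comm. Partial Differential Equations*, 40, 2015.

[21] M. I. Reiman and R. J. Williams. A boundary property of semimartingale reflecting Brownian motions. *Probab. Theory Related Fields*, 77, 1988.

[22] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, 3rd edition, 1999.

[23] D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.*, 11, 1979.

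[24] C. Stone. On moment generating functions and renewal theory. *Ann. Math. Statist.*, 36, 1965.

[25] M. Taksar, M. J. Klass and D. Assaf. A diffusion model for optimal portfolio selection in the presence of brokerage fees. *Math. Oper. Res.*, 13, 1988.

[26] S. A. Williams, P.-L. Chow and J.-L. Menaldi. Regularity of the free boundary in singular stochastic control. *J. Differential Equations*, 111, 1994.

## Appendix

The letters $c$ and $C$ denote positive constants. They may depend on $\lambda$, except in bounds where a power of $\lambda$ is displayed. We write $\mathbf E_t$ for conditional expectation, and $w_i=y_iU_i$. The *loss* of a policy $Y$ started from $y$ is
$$\ell_T(Y)=U(y)+gT-\mathbf EU(Y_T).$$

### Proof of Lemma 1

*Existence.* We use a fixed point argument, as in [15, 16]. Let $\mathcal C$ be the set of concave functions that satisfy $U(cy)=U(y)+\log c$ and $U(e_0)=0$, and that no feasible trade increases. A portfolio $b$ can be traded into $(1-O(\lambda|b-b'|))\,b'$, so
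$$|U(b)-U(b')|\le C\lambda|b-b'|.$$
Thus $\mathcal C$ is compact and convex. For $U\in\mathcal C$, the function $e^U$ is quasi-concave and homogeneous of degree one, hence concave.

The Bellman operator sends $U$ to $\max_z\mathbf EU(zP(\delta))$, where $z$ ranges over the holdings reachable from $y$. It is nonexpansive and preserves $\mathcal C$ up to an additive constant. By Schauder's theorem, it shifts some $U_\delta\in\mathcal C$ by a constant. That constant is $\delta g(\delta)$, by the verification argument of [14].

Along a subsequence of $\delta=2^{-n}$, we have $U_\delta\to U$, and $g(\delta)$ tends to a limit that we call $g$ for now. Then $\mathbf EU(yP(t))\le U(y)+gt$ for all $t$, so $h\ge0$ in distributions.

The function $U^\epsilon(y)=\mathbf EU(yP(\epsilon))$ is smooth in the open orthant, with $\mathcal LU^\epsilon\le g$ and $\partial_kU^\epsilon\le C\sqrt\epsilon/|y|$. For any policy $Y$, the policy $Y+\epsilon'P$ has integrable turnover by (2). Apply Itô's formula to $U^\epsilon(Y+\epsilon'P)$, let $\epsilon\to0$, and then let $\epsilon'\to0$. This gives the supermartingale property.

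The maximizers in the Bellman equations give policies with $\mathbf EU(Y_t)\to U(y)+gt$ at dyadic $t$. Their trading volumes on bounded intervals are bounded in $L^1$ under the martingale measure. By the Komlós–Helly theorem [3], convex combinations of these policies converge almost surely at all times. By concavity and Fatou's lemma, the right-continuous version of the limit satisfies $\mathbf EU(Y_t)\ge U(y)+gt$. It is therefore an optimal path, and $g=g(0)$.

Rebalancing to $b^*$ every $\lambda^{2/3}$ units of time shows that $r(b^*)-g\le C\lambda^{2/3}$.

*Second derivatives.* Let $\mathcal N'$ be the set of $y$ at which $U(y')-\log(q\cdot y')$ is maximal in $y'$, for some $q$ with $q_0=1$ and all $|q_i-1|<\lambda_i$. The existence of optimal paths gives the usual subsolution property [9, Ch. VIII]: if a smooth $\phi$ touches $U$ from above at $y$ and all $\partial_k\phi(y)<0$, then $\mathcal L\phi(y)\ge g$.

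Taking $\phi=\log(q\cdot y')+\text{const}$ gives $r(qy/(q\cdot y))\ge g$. So $\mathcal N'$ lies within $O(\lambda^{1/3})$ of $b^*$. A kink at a point of $\mathcal N'$ would give such test functions with $\mathcal L\phi(y)$ arbitrarily negative. Hence $U$ is differentiable on $\mathcal N'$, and $\mathcal N'$ is open by upper semicontinuity of the superdifferential. On $\mathcal N'$ we have $\mathcal LU=g$ in the viscosity sense, and therefore classically.

We pass to the unit level coordinates of [16]. For $x\in\mathbf R^d$ put
$$V(x)=\min\Big\{|y|+\sum_{i\ge1}\lambda_i|y_i-x_i|:\ U(y)\ge0\Big\}.$$
This function is convex, with slopes in the box $\prod_i[-\lambda_i,\lambda_i]$. If $U(y)=0$ and $x=(y_1,\dots,y_d)$, then $V(x)=|y|=1+O(\lambda)$. At such points, with $n=V-x\cdot\nabla V$, implicit differentiation gives
$$U_0=\frac1n,\qquad U_i=\frac{1-V_i}{n},\qquad \Big(e_i-\frac{U_i}{U_0}e_0\Big)^TH\Big(e_j-\frac{U_j}{U_0}e_0\Big)=\frac{V_{ij}}{n}.$$
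The equation $\mathcal LU=g$ becomes
$$\operatorname{tr}(G\,D^2V)=2n\,(r(w)-g),\qquad G_{ij}=x_ix_j(e_i-w)^T\Sigma(e_j-w). \tag{8}$$

The matrix $G$ is uniformly positive definite near $b^*$. Hence $0\preceq D^2V\preceq C\lambda^{2/3}I$ on $\mathcal N'$. Every slope in the open box is attained, and is attained only at points of $\mathcal N'$. So the Legendre transform of $V$ is strongly convex on the open box with modulus $c\lambda^{-2/3}$, and hence on the closed box. It follows that $\nabla V$ is $C\lambda^{2/3}$-Lipschitz on $\mathbf R^d$. Since $Hy=\nabla U$, this proves (4), and $\mathcal N'=\mathcal N$.

*Paths.* Write
$$h=g-\sum_{i\ge1}\mu_iy_iU_i+\frac12\sum_{i,j\ge1}\Sigma_{ij}y_iy_jH_{ij}. \tag{9}$$
With $\nabla U$ and $H$ frozen, this is strictly convex in $(y_1,\dots,y_d)$, by (4) and the Schur product theorem.

On $\{V_i=\pm\lambda_i\}$, the function $V\mp\lambda_ix_i$ agrees with a $C^{1,1}$ function of the other coordinates. So along almost every line in direction $\xi_k$, both $\nabla U$ and $H$ are almost everywhere constant on $\{u_k=0\}$. Strict convexity then shows that $\{h=0\}\setminus\mathcal N$ is a null set.

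For a policy in the open orthant, the vector $(\log Y_i/Y_0)_i$ is $R$ plus a process of finite variation. After localization, the Laplacian associated with $\Sigma$ maps its expected occupation measure to a finite measure plus first derivatives of finite measures. The occupation measure is therefore absolutely continuous. Mollifying $U$ now gives
$$U(Y_t)=U(y)+gt+\int_0^tw\cdot dR-\int_0^th(Y)\,ds-\sum_k\int_{[0,t]}u_k(Y)\,dL_k. \tag{10}$$

Near $\partial\mathcal S$ we have $h\ge g-r(w)\ge c$. Applying (10) to $Y+\epsilon P$ and letting $\epsilon\to0$ shows that an optimal path $Y$ stays away from $\partial\mathcal S$. Applying (10) to $Y$ itself gives the remaining claims. ∎

### Proof of Lemma 2

Fix an optimal path $Y$ from $y$, with share holdings $\varphi=Y/P$. Let $\mathbb T$ be the set of times $t$ at which $Y_t\in\mathcal N$ almost surely. Its complement is null. Define
$$Z_j=P_jU_j(Y),\qquad \mathcal H_{jl}=P_jP_lH_{jl}(Y).$$
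The process $Z$ is the dual price system in the sense of [6]. Since $Z_j$ is comparable to $P_je^{-U(Y)}$, the running maxima of $Z_j$ and $1/Z_j$ have all moments.

For $\eta\in\mathbf R^{d+1}$, the processes $Y\pm\epsilon\eta P$ are policies up to a stopping time that tends to infinity as $\epsilon\to0$. Up to that time, $U(Y\pm\epsilon\eta P)-U(Y)$ are supermartingales. Their sum is $O(\epsilon^2|Z|^2)$, so both drifts are $O(\epsilon^2)$ in mean. Dividing by $\epsilon$ and using (10) gives
$$dZ_j=Z_j\,dR_j-\sum_{l\ge1}\mathcal H_{jl}\varphi_l\,dR_l,\qquad Z(0)=\nabla U(y). \tag{11}$$
In particular, $\log Z_j$ has bounded coefficients.

Dividing the sum by $-\epsilon^2$ shows that $\eta^T\mathcal H\eta$ is a submartingale on $\mathbb T$. Extend $\mathcal H$ by right limits and write
$$\mathcal H=\mathcal H_0+\mathcal M+K.$$
Here $\mathcal M$ is a continuous martingale, and $K$ is predictable with positive semidefinite increments. Both have all moments. With this version of the Hessian, the bound (4), the identity $\mathcal H\varphi=Z$, and the vanishing of (9) hold at all times.

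*Comparison with another policy.* Let $Y'$ be a policy from $y'$, and put $M=\nabla U(Y)\cdot Y'$. By (11),
$$d\log M=\sigma\cdot dR-\tfrac12\sigma^T\Sigma\sigma\,dt-dJ,\qquad dJ\ge\sum_k\frac{u_k(Y)}{M_-}\,dL_k', \tag{12}$$
where $\sigma_l=U_le_l-Y_l(He)_l$ and $e=Y'/M-Y$. Since $\nabla U(Y)\cdot e=0$, the bound (4) shows for small $\lambda$ that $|\sigma|$, $|e|/|Y|$ and $|b-b'|$ are comparable. Concavity of $e^U$ gives $\log M\ge U(Y')-U(Y)$. Hence
$$\mathbf E\Big[c\int_0^T|b-b'|^2dt+J_T\Big]\le\mathcal D(y,y')+\ell_T(Y'), \tag{13}$$
where $\mathcal D(y,y')=\log(\nabla U(y)\cdot y')-U(y')+U(y)$. The function $\mathcal D$ is bounded and vanishes when $y'=y$. So the optimal path is unique, and therefore Markov.

*Contact times.* For each stock $i$, define
$$\mathcal Z_i=\{t:\ |U_i(Y_t)/U_0(Y_t)-1|=\lambda_i\},\qquad \zeta_i=e_i-(Z_i/Z_0)\,e_0.$$
The set $\mathcal Z_i$ is closed, predictable and Lebesgue-null.

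The ratio $U_i/U_0=Z_i/(P_iZ_0)$ is an Itô process confined to $[1-\lambda_i,1+\lambda_i]$. Its logarithm has the right-continuous volatility $-\varphi_l(\mathcal H\zeta_i)_l/Z_i$, $l\geq1$. This volatility must vanish at any stopping time at which the ratio is extremal. Also $\varphi^T\mathcal H\zeta_i=Z\cdot\zeta_i=0$. So for every stopping time $\tau$,
$$\mathcal H_\tau\zeta_i(\tau)=0\quad\text{on }\{\tau\in\mathcal Z_i\}. \tag{14}$$
Similarly, $u_k(Y)$ is nonnegative and has the right-continuous drift $a_k$. Hence $a_k\ge0$ at stopping times at which $u_k=0$.

Let $\tau_i(t)$ be the earliest of three times: $t+1$, the first time of $\mathcal Z_i$ after $t$, and the first time after $t$ at which some $Z_j$ has doubled or halved. Put $\psi_i(t)=\mathbf E_t[\tau_i(t)-t]$. Chebyshev's inequality gives
$$\mathbf P_t(\tau_i(t)\notin\mathcal Z_i)\le C\psi_i(t).$$

**Lemma 5** *Let $s<t$ belong to $\mathbb T$, and let $\eta\in\mathbf R^{d+1}$ be a unit vector.*

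*(a) At time $t$, we have $\eta^T\mathcal H\eta\ge c\sum_{i\ge1}\eta_i^2Z_i^2\psi_i$ and $\zeta_i^T\mathcal H\zeta_i\le CZ_i^2\psi_i$.*

*(b) Put $B_i=|\mathcal H\zeta_i|^2/(\zeta_i^T\mathcal H\zeta_i)$. There is a random measure $\Xi$ on $(0,\infty)$, with finite mean on bounded intervals, such that $B_i(t)\le\mathbf E_t\,\Xi(t,\tau_i(t)]$.*

*(c) Put $\Theta=e_0^T\mathcal H\eta/Z_0$. Then*
$$\mathbf E_s\,\eta^T(\mathcal H_t-\mathcal H_s)\eta\le C\sum_i\mathbf E_s\big[B_i(t);\ \mathcal Z_i\cap(s,t]\ne\emptyset\big]+2\operatorname{Var}_s\Theta_t .$$

**Proof:** By the Markov property and scaling, we may start each argument at time $0$ from a point $y\in\mathcal N$.

Let $Y^\epsilon$ be the optimal path from $y+\epsilon\eta$, and put $D^\epsilon=(\varphi^\epsilon-\varphi)/\epsilon$. With $M=\nabla U(Y)\cdot Y^\epsilon$, define
$$Q=U(Y)+\nabla U(Y)\cdot(Y^\epsilon-Y)-U(Y^\epsilon)\ \ge\ M-1-\log M .$$
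Both paths are optimal, so
$$\mathbf EQ_t+\mathbf E\sum_k\int_{[0,t]}u_k(Y)\,dL^\epsilon_k=Q_{0-}=\tfrac12\epsilon^2\eta^T\mathcal H_0\eta+o(\epsilon^2). \tag{15}$$
In particular, $D_i^\epsilon(t)\to\eta_i$ in probability on the event $\mathcal Z_i\cap[0,t]=\emptyset$. Moreover,
$$\min\{1,|Y^\epsilon-Y|^2/|Y|^2\}\le C\big(|b-b^\epsilon|^2+M-1-\log M\big).$$
Integrate over $[0,1]$, and use (13), (15) and $\mathcal D(y,y+\epsilon\eta)\le Q_{0-}$. Fatou's lemma gives the first inequality in (a).

Next let $\tau=\tau_i(0)$ and $\zeta=\zeta_i(0)$, and let $S$ be the increment of $Z_i/Z_0$ on $[0,\tau]$. Then
$$\zeta=\zeta_i(\tau)+Se_0,\qquad |\mathbf ES|+\mathbf ES^2\le C\psi_i.$$
By (14),
$$\zeta^T\mathcal H_0\zeta+\mathbf E\,\zeta^TK_\tau\zeta=\mathbf E\,\zeta^T\mathcal H_\tau\zeta\le C\psi_i,$$
which completes (a). We also have
$$\mathcal H_0\zeta=\mathbf E[\mathcal H_\tau\zeta_i(\tau)]+\mathbf E[S\,\mathcal H_\tau e_0]-\mathbf E[K_\tau\zeta].$$
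The first term is $O(\psi_i)$. By the Cauchy–Schwarz inequality, the other two are at most
$$C\psi_i+C\big(\psi_i\,\mathbf E|\mathcal H_\tau-\mathcal H_0|^2\big)^{1/2}\qquad\text{and}\qquad C\big(\psi_i\,\mathbf E\operatorname{tr}K_\tau\big)^{1/2}.$$
Since $\mathcal H$ is bounded on $[0,\tau]$, we have $|\mathcal H_\tau-\mathcal H_0|^2\le C(|\mathcal M_\tau|^2+\operatorname{tr}K_\tau)$. Together with (a), this proves (b). The measure $d\Xi$ is $dt+d\langle\mathcal M\rangle+\operatorname{tr}dK$, multiplied by a polynomial in the $Z_j^{\pm1}$ that undoes the scaling.

For (c), put $\vartheta=\mathbf E\Theta_t$. By (15), $\mathbf E\,Z_t\cdot(D_t^\epsilon-\eta)=O(\epsilon)$. Hence
$$\eta^T\mathcal H_0\eta+o(1)\ge\mathbf E\big[2Q_t/\epsilon^2-2\vartheta\,Z_t\cdot(D_t^\epsilon-\eta)\big].$$
The integrand has an integrable lower bound, because $Z\cdot D^\epsilon=(M-1)/\epsilon$. As a function of $D=D_t^\epsilon$, the quantity $2Q_t/\epsilon^2$ is convex and converges locally uniformly to $D^T\mathcal H_tD$. This limit is positive definite by (a) and (4).

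Let $I$ be the set of stocks whose contact sets meet $(0,t]$. Along a subsequence, $D_i^\epsilon(t)\to\eta_i$ almost surely for the stocks outside $I$. So the lower limit of the integrand is at least the minimum of
$$D^T\mathcal H_tD-2\vartheta\, Z_t\cdot(D-\eta)\qquad\text{over}\qquad D=\eta+p_0e_0+\sum_{i\in I}p_i\zeta_i(t).$$
By (a) and $\mathcal H\succeq ZZ^T$, this expression is at least
$$\eta^T\mathcal H_t\eta+\Big[2p_0Z_0(\Theta_t-\vartheta)+\tfrac12p_0^2Z_0^2\Big]+\sum_{i\in I}\Big[2p_i\,\zeta_i^T\mathcal H_t\eta+c\,p_i^2\,\zeta_i^T\mathcal H_t\zeta_i\Big].$$
Minimizing each bracket and applying Fatou's lemma proves (c). ∎

The next lemma shows that the singular part of $K$ is controlled by its components in the trading directions.

**Lemma 6** *Let $\mathcal A\subset(0,\infty)$ be a predictable, Lebesgue-null random set. If $\int_{\mathcal A\cap\mathcal Z_i}\zeta_i^TdK\,\zeta_i=0$ for every $i$, then $\int_{\mathcal A}dK=0$.*

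**Proof:** Call a component $(\gamma,\gamma')$ of the complement of $\mathcal Z_i$, with $\gamma>0$, an *$i$-excursion*. Let $f\ge0$ be a bounded elementary predictable process with compact support in $(0,\infty)$ and break points in $\mathbb T$. Take partitions in $\mathbb T$ that contain the break points and whose mesh tends to zero.

Put $X=\zeta_i^T\mathcal H\zeta_i/Z_i^2$. Its drift $dA^X$ is $\zeta_i^TdK\zeta_i/Z_i^2$ plus an absolutely continuous part. Suppose a partition interval $(s,t]$ meets $\mathcal Z_i$. Then $X$ vanishes at the first contact by (14), and $X_t\ge c\psi_i(t)$ by Lemma 5(a). Therefore
$$\mathbf E\big[f_t\,(\tau_i(t)-t);\ \mathcal Z_i\cap(s,t]\neq\emptyset\big]\le C\,\mathbf E\int_s^tf\,|dA^X|.$$
Sum over the intervals and use Fatou's lemma. This gives
$$\mathbf E\sum_{i\text{-excursions}}f(\gamma)\,l_\gamma\le C\,\mathbf E\int f\,|dA^X|,\qquad l_\gamma=\liminf_{t\downarrow\gamma}\,(\tau_i(t)-t)>0. \tag{16}$$

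Next multiply the inequality of Lemma 5(c) by $f_t$, sum over the intervals, and apply Lemma 5(b). For each $i$, the intervals $(t,\tau_i(t)]$ that occur lie in the closures of distinct $i$-excursions, each of which starts in the corresponding $(s,t]$. As the mesh tends to zero, we obtain
$$\mathbf E\int f\,\eta^TdK\,\eta\le C\sum_i\mathbf E\sum_{i\text{-excursions}}f(\gamma)\,\Xi\big(\gamma,\gamma'\wedge(\gamma+2)\big]+2\,\mathbf E\int f\,d[\Theta]. \tag{17}$$

Both (16) and (17) compare locally finite measures on the predictable $\sigma$-field. They therefore hold for all predictable $f\ge0$.

Taking $f=1_{\mathcal A\cap\mathcal Z_i}$ in (16) shows that no excursion starts in $\mathcal A$. Now take $f=1_{\mathcal A\cap(0,T]}$ in (17). Only the jumps of $\Theta$ remain on the right. By (4),
$$(\Delta\Theta)^2\le Z_0^{-2}\,\Delta K_{00}\;\eta^T\Delta K\eta\le C\lambda^{2/3}\,\eta^T\Delta K\eta .$$
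For small $\lambda$ these terms are absorbed by the left side, which must then vanish. ∎

*Continuity.* By (14), Lemma 6 applies to the graph of any jump time of $K$. So $\mathcal H$ is continuous, and $\mathcal H\zeta_i=0$ on all of $\mathcal Z_i$.

Let $y\in\partial\mathcal N$, and let $y_n\in\mathcal N$ satisfy $y_n\to y$ and $H(y_n)\to H_*$. By (12) and (13), along a subsequence the optimal paths satisfy $Y_t^n\to Y_t\in\mathcal N$ in probability for almost every $t$. Apply the submartingale property and Lemma 5(c), with $s=0$, to $Y^n$. Letting $n\to\infty$ gives
$$0\le\eta^T(\mathbf E\mathcal H_t-H_*)\eta\le C\sum_{i:\,0\in\mathcal Z_i}\mathbf EB_i(t)+2\operatorname{Var}\Theta_t+O(\sqrt t).$$
The last term covers the remaining stocks. They make contact before time $t$ with probability $O(t)$, and $B_i\le C\operatorname{tr}\mathcal H$.

If $0\in\mathcal Z_i$, then (14) and Lemma 5(a) give $\psi_i(t)\to0$ as $t\downarrow0$. So $\mathbf EB_i(t)\to0$ by Lemma 5(b). It follows that $H_*=\mathcal H_0$, and $H$ extends continuously to $\overline{\mathcal N}$.

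Suppose that a path started in $\overline{\mathcal N}$ jumps at some time $t\ge0$. The gradient and the Hessian are the same at both ends of the jump, and (9) vanishes at both ends. Strict convexity of (9) gives
$$0>\sum_ka_k(Y_t)\,\Delta L_k\ge0,$$
which is impossible. So the path is continuous. The claims $H\xi_k=0$ and $a_k\ge0$ follow by starting at the point in question.

**Lemma 7** *Let $Y$ be the optimal path from a point of $\overline{\mathcal N}$, which may be drawn from a fixed law. Let $Y^n$ be policies, scaled so that $M^n_{0-}=1$, such that*
$$\mathbf E\Big[\int_0^3|b-b^n|^2dt+J_3^n\Big]\to0.$$
*Then $Y^n$ and the increments of $L_k^n$ converge to $Y$ and the increments of $L_k$, locally uniformly on $(0,3)$ in probability. If $Y^n_{0-}\to Y_0$, the convergence holds on $[0,3)$. The turnovers $\Lambda^n(3)$ are uniformly integrable.*

**Proof:** By (12), $M^n\to1$ uniformly, $\varphi^n\to\varphi$ in measure, and $\int u_k(Y)\,dL_k^n\to0$.

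The two functions $u_k(Y_t)$ that belong to stock $i$ are continuous and never vanish together. So $[0,3]$ is covered by finitely many relatively open intervals, on each of which one of the two trades is asymptotically absent. On such an interval $\varphi_i^n$ is monotone up to $o(1)$. Monotone functions that converge in measure to a continuous limit converge locally uniformly. Convergence of the cash holding follows from $M^n=Z\cdot\varphi^n$.

Finally, $\log|Y^n|=\log M^n+\log|Y|+O(1)$. By (2) and (12), $\Lambda^n(3)$ is at most $CJ_3^n$ plus a term bounded in $L^2$. ∎

Applied to optimal paths from nearby points, (13) and Lemma 7 give the Feller property and the continuity of $\mathbf E_y\Lambda(t)$ in $y$. Dini's theorem then gives
$$\sup_{y\in\overline{\mathcal N}}\mathbf E_y\Lambda(t)\to0\quad\text{as }t\to0. \tag{18}$$
An invariant law exists by compactness. It is unique because (13) gives $\mathbf E\int_0^\infty|b-b'|^2dt<\infty$ for any two optimal paths. This proves Lemma 2. ∎

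### Proof of Theorem 1

Norms in this proof are Euclidean. Let $x_t$ be the stock part of $e^{-U(Y_t)}Y_t$. Let $A=D^2V(x_t)$, extended from $\mathcal N$ by continuity. Then $A$ is a continuous semimartingale, and $A_{ii}$ equals $\zeta_i^T\mathcal H\zeta_i$ times a positive continuous semimartingale. By Lemma 5(a), $A\succeq c\operatorname{diag}(A_{ii})$. Hence
$$A_{ij}^2\le(1-c)A_{ii}A_{jj}\qquad(i\ne j). \tag{19}$$
Fix $i\ne j$. We show that $1_{\mathcal Z_i\cap\mathcal Z_j}\,dA_{ii}=0$.

On $\mathcal N$ put $\alpha_j=\operatorname{tr}(G\,D^2V_j)$. Differentiating (8) shows that $\alpha_j$ is a smooth function of $(x,V,\nabla V,D^2V)$. It is therefore bounded, and it defines a continuous semimartingale along the path.

Differentiate this expression for $\alpha_j$ once more in $x_j$. Apart from the explicit second derivative in $x_j$, every term contains a factor $V_j$, $D^2V$ or $D^2V_j$. Thus
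$$\frac{\partial\alpha_j}{\partial x_j}=-2\Sigma_{jj}+O(\lambda^{2/3})+O(|D^2V_j|). \tag{20}$$

For $\vartheta\in\{0,1\}$, consider the vector
$$F=(Ae_i,\ Ae_j,\ \vartheta\alpha_j).$$
On $\mathcal N$, let $T$ be its Jacobian in $x$, and let $\Pi$ be the orthogonal projection onto $F^\perp$. The diffusion matrix $G$ of $x_t$ is nondegenerate. Apply Itô's formula to $(|F|^2+\epsilon')^{1/2}$ and let $\epsilon'\to0$. This gives
$$\int_0^t\frac{|\Pi T|^2}{|F|}\,ds<\infty\quad\text{a.s.} \tag{21}$$

*Claim.* For each $\epsilon>0$ there is $c>0$ such that $|\Pi T|\ge c|T|$ at every point of $\mathcal N$ where $A_{ii}\ge\epsilon|F|$ and where either $\vartheta=1$ or $|\alpha_j|\ge\epsilon$.

Suppose not. Then along a sequence of such points,
$$F/|F|\to\hat F=(f,f',f''),\qquad T/|T|\to\hat F\eta^T,\qquad|\eta|=1 .$$
The blocks $D^2V_i$ and $D^2V_j$ of $T$ are symmetric. So $f=c_1\eta$ and $f'=c_2\eta$ for some real $c_1,c_2$. Since $f_i\ge\epsilon$, both $c_1$ and $\eta_i$ are nonzero.

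Symmetry of $A$ gives $f_j=f'_i$, so $f_if_j'=f_jf_i'=f_j^2$. By (19), $f_j=f_i'=0$. Hence $\eta_j=0$ and $c_2=0$.

Now $\alpha_i/|T|\to c_1\eta^TG\eta\ne0$, so $|T|$ is bounded. Therefore $D^2V_j\to0$, and so $\alpha_j\to0$. This excludes the case $|\alpha_j|\ge\epsilon$. If $\vartheta=1$, then $\partial\alpha_j/\partial x_j=|T|(f''\eta_j+o(1))\to0$, which contradicts (20) for small $\lambda$. The claim is proved.

Define
$$X=\frac{(A_{ii}-\epsilon|F|)_+^2}{|F|},$$
with $X=0$ when $F=0$. This is a semimartingale, because $X+C|F|$ is a convex function of $F$ for large $C$. On $\{X>0\}$,
$$d\langle X\rangle\le C\,X\,\frac{|T|^2}{|F|}\,dt.$$
Let $\mathcal O$ be the open set of times $\{|\alpha_j|>\epsilon\}$ if $\vartheta=0$, and the whole time axis if $\vartheta=1$. The claim and (21) give
$$\int_0^t1_{\mathcal O}\,1_{\{X>0\}}\,\frac{d\langle X\rangle}{X}<\infty .$$
By the occupation formula and the right continuity of local time in the level [22, Ch. VI], the local time of $X$ at zero does not charge $\mathcal O$. Tanaka's formula then gives $1_{\mathcal O\cap\{X=0\}}\,dX=0$.

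For any nonnegative continuous semimartingale $X'$, the measure $1_{\{X'=0\}}dX'$ is nonnegative. Apply this to $A_{ii}$ and to $2\epsilon|F|+X/\epsilon-A_{ii}$, both of which are nonnegative. We get
$$0\le dA_{ii}\le2\epsilon\,d|F|\quad\text{on }\mathcal O\cap\{F=0\}.$$
Let $\epsilon\to0$. On $\mathcal Z_i\cap\mathcal Z_j$ we have $Ae_i=Ae_j=0$. The choice $\vartheta=0$ covers the times at which $\alpha_j\ne0$, and the choice $\vartheta=1$ covers those at which $\alpha_j=0$. Hence $dA_{ii}$ vanishes on $\mathcal Z_i\cap\mathcal Z_j$, and so does $\zeta_i^TdK\zeta_i$.

By Lemma 6, $K$ does not charge $\mathcal A=\bigcup_{i\ne j}\mathcal Z_i\cap\mathcal Z_j$. Along the path, (9) reads
$$g-\sum_i\mu_i\varphi_iZ_i+\frac12\sum_{i,j}\Sigma_{ij}\varphi_i\varphi_j\mathcal H_{ij}=0.$$
Its differential on the Lebesgue-null set $\mathcal A$ gives
$$\sum_ka_k(Y)\,dL_k=\frac12\sum_{i,j}\Sigma_{ij}\varphi_i\varphi_j\,dK_{ij}=0 .$$
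Each term on the left is nonnegative, so each vanishes on $\mathcal A$. ∎

### Proof of Lemma 3

The reduction to an obstacle problem follows [4, 26]. Fix $\bar y\in\Gamma_k$, and write $u=u_k$, $a=a_k$ and $i=i(k)$. All statements are local near $\bar y$. On the slice $y_0=1$, in the coordinates $z_j=\log y_j$, the operator $\mathcal L$ is elliptic with constant coefficients.

By concavity, $u$ is nondecreasing along $\xi_k$. By Lemma 2, no optimal path from $\overline{\mathcal N}$ makes an initial trade. Hence $\bar y+t\xi_k\in\mathcal N$ and $\bar y-t\xi_k\notin\overline{\mathcal N}$ for small $t>0$. The same holds at nearby boundary points. So $\partial\mathcal N$ is the graph of a continuous function $\gamma$ in the direction $\xi_k$.

*The obstacle problem.* On the trading side, $U$ equals a $C^{1,1}$ function $v$ that is constant along $\xi_k$. Put $h^v=g-\mathcal Lv$. Along almost every line, $h^v$ is a quadratic polynomial, and it is nonnegative on the trading side.

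By (5), $\mathcal Lu$ equals $a1_{\mathcal N}$ minus a nonnegative measure, whose mass on each line is the boundary value of $h^v$. On the other hand, $u\geq0$ implies $\mathcal Lu\ge a1_{\mathcal N}$, as one sees by approximating $u$ with $(u-\epsilon)_+$. Hence
$$\mathcal Lu=a1_{\{u>0\}},\qquad h^v=0\ \text{ at the boundary point of almost every line}.$$
The second statement is a linear, uniformly elliptic equation for $v$ in the $d-1$ variables that remain after removing scaling and $\xi_k$. Its coefficients are smooth functions of these variables and of $\gamma$.

Harnack's inequality gives $u\le C\operatorname{dist}(\cdot,\partial\mathcal N)^2$. We also have
$$\nabla_zu^T\Sigma\nabla_zu\le5au$$
near $\bar y$. To see this, take points of $\mathcal N$ tending to $\bar y$, and rescale at each point by $\sqrt u$. By Harnack's inequality, a subsequence converges in $C^1_{\rm loc}$ to a global solution of the classical obstacle problem with quadratic growth. Such solutions are convex [2]. The limit therefore satisfies $0\preceq\Sigma^{1/2}D^2u\,\Sigma^{1/2}\preceq2a(\bar y)I$. Since it is nonnegative, it satisfies the stated bound with the constant $4$, which proves the assertion.

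It follows that
$$\mathcal L(u^{3/4})\ge c\,u^{-1/4}\quad\text{in }\mathcal N. \tag{22}$$

*The graph is Lipschitz.* Fix a small ball around $\bar y$. For $y$ in the concentric ball of half the radius, let $p(y)$ be the probability that the untraded portfolio leaves the larger ball before hitting $\partial\mathcal N$. Chebyshev's inequality and Lemma 5(a) give
$$p\le C\psi_i\le C\,\xi_k^TH\xi_k=C\,\partial_ku. \tag{23}$$

By (22) and the maximum principle, $u^{3/4}\le Cp\le C\partial_ku$. So $\partial_k(u^{1/4})\ge c$ in $\mathcal N$. With the quadratic growth bound, this gives $\gamma\in C^{1/2}$. Schauder theory [12] then gives in turn $v\in C^{2,1/2}$, $h\in C^{1/2}$ and $U\in C^{2,1/2}$.

The $z$-derivatives of $U$ are $\mathcal L$-harmonic in $\mathcal N$. Interior estimates therefore yield
$$|\nabla_za|\le C\operatorname{dist}(\cdot,\partial\mathcal N)^{-1/2}\le Cu^{-1/4}.$$
By (22), the functions $Cu^{3/4}\pm\partial u/\partial z_j$ are subsolutions for large $C$. They vanish on $\partial\mathcal N$. Hence $|\nabla u|\le Cp\le C\partial_ku$, and $\gamma$ is Lipschitz.

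*Higher regularity.* For the obstacle problem with a positive Hölder right side, the free boundary is $C^{1,\alpha}$ near any point at which the contact set has positive density [10]. So $\gamma\in C^{1,\alpha}$.

Suppose that $\gamma\in C^{n,\alpha}$ for some $n\ge1$. Then $v\in C^{n+2,\alpha}$. The matrix $D_z^2(U-v)$ vanishes on the boundary and satisfies $\mathcal LD_z^2(U-v)=D^2_zh^v$ in $\mathcal N$. By boundary Schauder theory, in divergence form when $n=1$, it is $C^{n,\alpha}$ up to the boundary. So is $a$, and $u$ is $C^2$ up to the boundary.

The theorem of Kinderlehrer and Nirenberg [17] applies to a $C^2$ solution with zero Cauchy data on a $C^1$ boundary and a nonvanishing $C^{n,\alpha}$ right side. It gives $\gamma\in C^{n+1,\alpha}$. Induction completes the proof. ∎

### Proof of Lemma 4

Let $S_n$ be a standard Gaussian random walk from $x$, and let $\tau$ be the first $n\ge0$ with $S_n\le\theta$. Put
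$$v(x)=x^2-\mathbf E_xS_\tau^2 .$$
Then $v=0$ on $(-\infty,\theta]$, and $\mathbf Ev(x+W_1)=v(x)+1$ for $x>\theta$.

Let $\mathsf h$ be the first ladder height of the walk. As $x\to\infty$, the first two moments of the overshoot $\theta-S_\tau$ converge exponentially fast [24]. Their limits are [18]
$$\frac{\mathbf E\mathsf h^2}{2\mathbf E\mathsf h}=\beta,\qquad\frac{\mathbf E\mathsf h^3}{3\mathbf E\mathsf h}=\beta^2+\frac14 .$$
So $\mathbf E_xS_\tau^2\to\kappa$ exponentially fast. Define $\Phi$ by $\Phi'=v+\kappa-x_+^2$ and $\Phi(+\infty)=0$. Since
$$\mathbf E(x+W_1)_+^2=x_+^2+\int_0^1\mathbf P(x+W_t>0)\,dt,$$
we get
$$(\Phi^+-\Phi)'(x)=\mathbf Ev(x+W_1)-v(x)-1 .$$
Also $\Phi^+-\Phi\to0$ at $+\infty$. This proves the two equalities.

Now let $\theta=\beta$, and let $x_n=x-\mathsf h_1-\dots-\mathsf h_n$ be the successive minima of the walk. Summing $x_n^2-x_{n+1}^2$ over the indices with $x_n>\beta$ gives
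$$v(x)=2\,\mathbf E\mathsf h\;\sum_{n\ge0}\mathbf E(x_n-\beta)_+ .$$
Thus $v$ is nonnegative, continuous and nondecreasing. For $x\le\beta$ we have $\mathbf Ev(x+W_1)\le\mathbf Ev(\beta+W_1)=1$. So $\Phi^+-\Phi$ is nonincreasing on $(-\infty,\beta]$, and hence nonnegative there. ∎

### Proof of Theorem 2

Let $T=T_\delta\ge\delta^{-2}$ be a multiple of $\delta$. The functions $U-U_\delta$ are uniformly bounded. So every $\delta$-policy satisfies
$$\ell_T/T\ge g-g(\delta)-O(\delta^2),$$
with equality for the policy given by the Bellman equation. Let $z_n$ be the portfolio after trading at date $n\delta$. Then
$$\ell_T=\mathbf E\sum_{n\delta<T}e_\delta(z_n)+\mathbf E\sum_k\int_{[0,T]}u_k(b)\,d\Lambda_k, \tag{24}$$
where $e_\delta(z)=U(z)+g\delta-\mathbf EU(zP(\delta))\ge0$. For interior $z$,
$$e_\delta(z)=\mathbf E\int_0^\delta h(zP(t))\,dt.$$

*Averages.* Consider $\delta$-policies with $\ell_T/T\to0$. We claim that for continuous $f$ on $\mathcal S$,
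$$\frac\delta T\,\mathbf E\sum_{n\delta<T}f(z_n)\to\int f\,d\rho,\qquad\frac1T\,\mathbf E\int_{[0,T]} f\,d\Lambda_k\to\int f\,d\nu_k. \tag{25}$$
In the second limit, $f$ may be evaluated either along the trade or at the preceding $z_n$.

To prove this, compare the policy with a stationary optimal path, on a window of length $3$ placed uniformly at random in $[0,T]$. By (13), the hypothesis of Lemma 7 holds on that window. Its conclusion on the middle unit interval gives (25). The two ends of $[0,T]$ carry expected turnover $O(1+\ell_T)=o(T)$, by (2).

Two kinds of error will be called *negligible*:

- a term $\delta\,(f+o(1))$ per unit of turnover, where $f$ is continuous and vanishes on $\partial\mathcal N$;
- a term $\delta^2\epsilon_\delta(z_n)$ per period, where $\epsilon_\delta$ is uniformly bounded and tends to zero locally uniformly on $\mathcal N$.

The measures $\nu_k$ are carried by $\partial\mathcal N$, and $\rho(\mathcal N)=1$. So by (25), negligible terms contribute $o(\delta)$ to $\ell_T/T$. We write $\simeq$ for equality up to negligible terms. We extend $a_k$ continuously from $\overline{\mathcal N}$ to $\mathcal S$.

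*The corrector.* Near the faces, let $s$ be the signed distance to $\partial\mathcal N$, positive in $\mathcal N$. It is measured in the coordinates $\log(y_i/y_0)$ with the metric $\Sigma^{-1}$. By Lemma 3 and (5), there is a smooth function $m>0$ of the portfolio such that, near $\Gamma_k$,
$$u_k=m\,\partial_ks\;s_+^2\,(1+O(s)),\qquad h=m\,s_-\,(1+O(s)),\qquad m\,\partial_ks=a_k\ \text{ on }\Gamma_k. \tag{26}$$

Let $\chi:\mathcal S\to[0,1]$ be smooth and supported in a thin neighborhood of a compact subset of $\bigcup_k\Gamma_k$. Take $\Phi$ from Lemma 4 with $\theta=\beta$, and put
$$f_\delta=\delta^{3/2}\chi m\,\Phi(s/\sqrt\delta).$$
Then $|f_\delta|\le C\delta(\sqrt\delta+s_-)$. We may therefore add the increments of $f_\delta$ to the terms of (24), since their sum telescopes to $O(\delta)$.

For a trade and for a period, respectively, these increments satisfy
$$\partial_kf_\delta\simeq\delta\chi m\,\partial_ks\;\Phi'(s/\sqrt\delta), \tag{27}$$
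$$\mathbf E\int_0^\delta(\chi ms_-)(zP(t))\,dt+\mathbf Ef_\delta(zP(\delta))-f_\delta(z)\simeq\delta^{3/2}(\chi m)(z)\,(\Phi^+-\Phi)\big(s(z)/\sqrt\delta\big). \tag{28}$$

The first relation follows from the product rule. For the second, note that for $t\le\delta$,
$$s(zP(t))=s(z)+W_t+O(\delta)\quad\text{in }L^2,$$
where $W$ is a standard Brownian motion. The increment of $\chi m$ has mean $O(\delta)$ and $L^2$ norm $O(\sqrt\delta)$. Since $\Phi$ is Lipschitz, the error in (28) is uniformly $O(\delta^2)$. On compact subsets of $\mathcal N$, all terms in (28) are $o(\delta^2)$, because $\Phi$ decays exponentially.

Away from the faces, we postpone the continuous time trades.

**Lemma 8** *Let $z$ be a portfolio in $\overline{\mathcal N}$. After holding $z$ for one period, the investor can make trades of sizes $\Delta_k\le C\delta^{-1/4}$ such that the resulting holdings $Y'$ satisfy, uniformly in $z$,*
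$$U(z)+g\delta-\mathbf EU(Y')\le\delta\sum_k\big(|a_k(z)|+o(1)\big)\mathbf E\Delta_k+O(\delta^3).$$
*There is an event of probability $O(\delta^3)$ on which no trade is made. Outside it, prices move by at most $\delta^{1/3}$ and $Y'$ lies within $o(1)$ of $\overline{\mathcal N}$.*

**Proof:** Let $Y$ be the optimal path from $z$. With $i=i(k)$, put
$$\Delta_k=\int_0^\delta\frac{P_i(\delta)}{P_i(t)}\,dL_k(t).$$
These trades reproduce the stock holdings of $Y_\delta$. So $Y'=Y_\delta+\varsigma e_0$, where
$$\varsigma=\sum_k\xi_{k0}\int_0^\delta\Big(\int_0^t\frac{dL_k}{P_i}\Big)dP_i(t).$$

Call an outcome good if $P$ and $U(Y)$ move by at most $\delta^{1/3}$ and $\Lambda(\delta)\le\delta^{-1/4}$. By (2), $\Lambda(1)$ has all moments, uniformly in $z$. So bad outcomes have probability smaller than any power of $\delta$, and on them we omit the trade. On good outcomes $\varsigma=o(1)$, so the trade is feasible.

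By the Markov property and (18),
$$\mathbf E\Lambda(\delta)^2\le2\,\mathbf E\Lambda(\delta)\,\sup_y\mathbf E_y\Lambda(\delta)=o(1)\,\mathbf E\Lambda(\delta). \tag{29}$$
Hence $\mathbf E\varsigma^2\le o(\delta)\,\mathbf E\Lambda(\delta)+O(\delta^3)$. Since $\mathbf E\,Z(\delta)\cdot z=1$, Taylor's formula gives
$$\mathbf E[U(Y_\delta)-U(Y')]\le\sum_k\mathbf E[u_k(Y_\delta)\Delta_k]+C\,\mathbf E\varsigma^2+O(\delta^3).$$

The drift of $P_iu_k(Y)$ is $P_i$ times a continuous function of $Y$, and this function equals $a_k$ where $u_k=0$. By (18) and the strong Markov property,
$$\mathbf E[u_k(Y_\delta)\Delta_k]\le\delta\,\mathbf E\int_0^\delta\big(a_k(b_t)+o(1)\big)\,d\Lambda_k(t).$$
On good outcomes, $|Y_t-z|\le C(\delta^{1/3}+\Lambda(t))$. By (29) and uniform continuity, we may replace $a_k(b_t)\,d\Lambda_k$ with $|a_k(z)|\,dL_k$, at an expected cost of $o(1)\mathbf E\Lambda(\delta)$. Finally, $L_k(\delta)=(1+o(1))\Delta_k$ on good outcomes. ∎

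*Upper bound on the loss.* Let $O$ be an open neighborhood of $\operatorname{supp}\chi$ on whose closure (26) holds. At each date, do the following in order.

1. If the preceding post-trade portfolio was outside $O$, make the trades of Lemma 8.
2. Trade from the current holdings $y$ to $\pi(y)$.
3. If the result lies in $O$ and $s<\beta\sqrt\delta$, make the trade belonging to that face until $s=\beta\sqrt\delta$.

We bound each contribution to (24), with the increment of $f_\delta$ added.

First consider steps 2 and 3. In step 2, the trades that are used have $u_k=0$. In step 3 we have $s\le\beta\sqrt\delta$. By (26), (27) and Lemma 4, each unit of turnover in these steps costs at most
$$\delta\big(\tfrac14\chi+\beta^2(1-\chi)\big)|a_k|,$$
up to negligible terms.

Next consider a period that starts at $z\in O$. Then $s(z)\ge\beta\sqrt\delta$, so the right side of (28) vanishes. Up to negligible terms, the period costs
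$$(1-\chi(z))\,m(z)\int_0^\delta\mathbf E(s(z)+W_t)_-\,dt\ \le\ \delta\,(1-\chi(z))\,m(z)\,\mathbf E(s(z)+W_\delta)_- .$$
The turnover in step 2 at the next date is $s_-/\partial_ks+O(s_-^2)$. So this cost is at most $\delta(1-\chi)|a_k|$ per unit of that turnover, up to negligible terms.

Finally, consider a period that starts at $z\notin O$, together with step 1. Here $\chi(z)=0$ and $f_\delta(z)=0$. Outside the exceptional event of Lemma 8, the final value of $f_\delta$ is $o(\delta)$, and it is nonzero only if the turnover exceeds a fixed constant. By Lemma 8, the cost is again at most $\delta(1-\chi)|a_k|$ per unit of turnover, up to negligible terms.

These bounds give $\ell_T\le C\delta(T+\mathbf E\Lambda(T))$, while (2) gives $\mathbf E\Lambda(T)\le C(T+\ell_T)$. Both quantities are finite, so $\ell_T/T\to0$ and (25) applies. Therefore
$$\limsup_{\delta\to0}\frac{g-g(\delta)}\delta\le\sum_k\int\Big(\frac14\chi+2(1-\chi)\Big)a_k\,d\nu_k .$$
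By Theorem 1, we can choose $\chi$ so that the right side is arbitrarily close to $g_1$.

*Lower bound on the loss.* Take $\chi\le1-\epsilon$, with support so thin that $h\ge\chi ms_-$ and, near $\Gamma_k$, $u_k\ge\chi m\,\partial_ks\;s_+^2$. By (27) and Lemma 4, up to negligible terms,
$$u_k+\partial_kf_\delta\ge\frac\delta4\chi a_k .$$
This also holds near the other faces, where $u_k$ is bounded away from zero. By (28) and $\Phi^+\ge\Phi$, every period has nonnegative cost, up to negligible terms.

Apply these inequalities to the optimal $\delta$-policy. It satisfies $\ell_T/T\to0$ by the upper bound. Hence (25) gives
$$\liminf_{\delta\to0}\frac{g-g(\delta)}\delta\ge\frac14\sum_k\int\chi a_k\,d\nu_k .$$
By Theorem 1, the right side can again be made arbitrarily close to $g_1$. ∎

### Proof of Theorem 3

Apply (2) to the stationary optimal path. This gives
$$\sum_k\lambda_{i(k)}\nu_k(\mathcal S)=\int r\,d\rho-g\le r(b^*)-g\le C\lambda^{2/3}.$$
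So the total mass of the trading measures is $O(\lambda^{-1/3})$.

Regard $r$ as a function of $y$ through $b=y/|y|$. On $\mathcal S$,
$$\partial_kr=\xi_{ki}(\mu-\Sigma b)_i+O(\lambda),\qquad i=i(k).$$
By (3), (4) and $U_j=1+O(\lambda)$, it follows that $a_k=\partial_kr+O(\lambda^{2/3})$.

Itô's formula for $r(b_t)$ and stationarity give
$$\sum_k\int\partial_kr\,d\nu_k=-\int\mathcal Lr\,d\rho=\frac12\operatorname{tr}(\Sigma G^*)+O(\lambda^{1/3}).$$
The last equality holds because $\nabla r(b^*)=0$ and $\rho$ is carried within $O(\lambda^{1/3})$ of $b^*$. Hence
$$g_1=\tfrac18\operatorname{tr}(\Sigma G^*)+O(\lambda^{1/3})=\tfrac12g_1^0+O(\lambda^{1/3}).$$
∎

### Proof of Theorem 4

For $d=1$ the function $V'$ is monotone, so $\mathcal N$ is an interval. On it $U$ solves an ordinary differential equation, so $U$ is smooth up to the endpoints. The probability $p$ in (23) is at least $cs$, and the proof of (23) does not use $a_k>0$. Hence $u_k\ge cs^2$ near each endpoint, which forces $a_k>0$ there. Both endpoints are therefore faces.

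Take $\chi=1$ near the endpoints, and build $f_\delta$ from the function $\Phi$ of Lemma 4 for the given $\theta$. The control-limit policy trades only where $s<\theta\sqrt\delta$, and it starts every period with $s\ge\theta\sqrt\delta$. By (26)–(28), each period has negligible cost, and each unit of turnover costs $\kappa\delta a_k$ up to negligible terms.

As in the proof of Theorem 2, $\ell_T/T\to0$. Then (25) gives
$$\ell_T/T=\kappa\delta\sum_k\int a_k\,d\nu_k+o(\delta)=4\kappa g_1\delta+o(\delta).$$
This holds for every choice of $T_\delta\ge\delta^{-2}$, so it gives the long-run growth rate. Since $4\kappa=1+4(\theta-\beta)^2$, the expansion follows. The formula for $g_1$ is Theorem 3 with $d=1$. ∎
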